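# On the cost of running linear-time timed monitors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Runtime Verification (RV), a monitor has to keep pace with the system it observes. Amara et al. recently introduced $\mathrm{Mon}$, a language of timed monitors with recursion, parallel composition and any number of timestamp variables. They compile into it the timed $\mu$-calculus $T^{lin}$, and thereby TPTL and MTL. We ask how fast these monitors can be run.

Executing a monitor by its operational rules can create a number of distinct components that is polynomial in the trace length, with a degree that grows with the number of variables. We show that linear time nevertheless suffices. For every fixed monitor, an online algorithm gives the same verdicts, at the same events, in *constant amortised time per event*. Guards have integer constants, as in $\mathrm{Mon}$, and comparing the difference of two timestamps with an integer has unit cost. No bound is assumed on the number of events per time unit. In particular, every fixed formula of future pointwise TPTL with integer constants can be checked on finite traces in linear time, whatever its number of freeze variables.

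We also prove three limits to this result. Some monitor requires a linear number of bits of memory. For the same monitor, worst-case time $O(n^{1-\varepsilon})$ for the $n$-th event would refute the Strong Exponential Time Hypothesis. Finally, the dependence on the monitor cannot be elementary unless $\mathrm{FPT}=\mathrm{AW}[*]$.

## 1 Introduction

Runtime Verification (RV) checks a system while it executes. A property is compiled into a *monitor*, which reads events one at a time and issues a *verdict* when it has seen enough. For this to be useful, a suitable monitor must exist, and it must be able to keep up with the system.

For timed properties, the existence question was studied by Amara et al. [1, 2]. They introduced a linear-time timed $\mu$-calculus $T^{lin}$, which strictly contains MTL and TPTL [3], and a compiler from $T^{lin}$ to a monitor language $\mathrm{Mon}$. They leave efficiency aside, and at first sight the prospects are poor. Take the property

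> "two *requests* are answered, each exactly one time unit later, by two consecutive *grants*".

Its natural monitor records the time of a request, then the time of a later request, and waits. After a burst of $n$ requests it has a pending component for every pair. With $k$ requests in the property there are $\binom nk$ different components, and the operational rules update each of them at every event. Moreover, a recursive monitor can keep recording new timestamps, so a verdict may depend on an arbitrarily long chain of comparisons. We therefore ask:

> *How much time per event is needed to produce the verdicts of a monitor in $\mathrm{Mon}$?*

**Contributions.** We work in a model where a test on the difference of two timestamps has unit cost (Section 2.3).

- Every fixed monitor can be run in constant amortised time per event, on arbitrary timed words and without delaying any verdict (Theorem 5.3).
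- Every fixed formula of future pointwise TPTL with integer constants can be checked on finite timed words in linear time (Corollary 5.5). The earlier linear bounds for TPTL that we know of concern one freeze variable [8, 12].
- The algorithm uses linear memory, may spend linear time on a single event, and has a very large constant. None of these can be substantially improved for $\mathrm{Mon}$ as a whole: the first unconditionally, the other two under standard complexity assumptions (Theorems 6.2 to 6.4).

The upper bound rests on a feature of the syntax of $\mathrm{Mon}$. Timestamps are bound by a $\mathsf{let}$ construct, and recursion can only return to an enclosing scope. The timestamps of a component therefore form a stack. This has two consequences. Within bounded time, every pending computation reaches a *checkpoint*, which is described by a position and a bounded amount of further information. Between checkpoints, the monitor can be simulated by a finite automaton that reads events in the order of their fractional parts. We represent all these simulations together by a linear number of Horn clauses, generated as the events arrive.

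**Outline.** Section 2 recalls monitors and fixes the cost model. Section 3 translates monitors into automata and introduces checkpoints. Section 4 treats bounded windows of time, and Section 5 gives the algorithm. The lower bounds are in Section 6. We discuss related work in Section 7 and conclude in Section 8.

**Proofs.** Propositions 3.2 and 4.5 are proved in Appendices A and B. All other proofs follow their statements.

## 2 Preliminaries

In this section we recall the monitors of [2] and say what it means to run one. Throughout, $\mathrm{Act}$ is a finite non-empty set of actions.

### 2.1 Timed Words

A finite *timed word* is a sequence $\pi=(a_1,t_1)\cdots(a_n,t_n)$ of events, with $a_i\in\mathrm{Act}$ and real timestamps $0\le t_1\le\dots\le t_n$. We add a dummy position $0$, with $t_0=0$ and an arbitrary action that is never read.

### 2.2 Monitors Syntax and Semantics

Monitor terms are given by the grammar

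$$M,N ::= \mathsf{YES}\mid\mathsf{NO}\mid\mathsf{END}\mid a.M\mid g.M\mid M+N\mid \mathsf{rec}\,X.M\mid X\mid \mathsf{let}\ x\ \mathsf{in}\ M\mid M\otimes N\mid M\oplus N .$$

A guard $g$ is a Boolean combination of constraints $x\prec c$ and $x-y\prec c$, where $c\in\mathbb N$ and ${\prec}\in\{<,\le\}$. A *monitor* is a closed term in which an action prefix separates each occurrence of a recursion variable from its binder. Its size $|M|$ counts the alphabet and the digits of the constants.

The semantics in [2] keeps a valuation and chooses fresh variables at each unfolding. Equivalently, we substitute timestamps for variables. The set $\partial(M)$ of *derivatives* of $M$ by an event $(a,t)$ is defined as follows, where $V\in\{\mathsf{YES},\mathsf{NO},\mathsf{END}\}$ and $\odot\in\{\otimes,\oplus\}$:

$$
\begin{aligned}
\partial(V)&=\{V\},\\
\partial(a'.M)&=\{M\}\text{ if }a'=a,\text{ and }\emptyset\text{ otherwise},\\
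\partial(g.M)&=\partial(M)\text{ if }g\text{ is true, and }\emptyset\text{ otherwise},\\
\partial(M+N)&=\partial(M)\cup\partial(N),\\
\partial(\mathsf{let}\ x\ \mathsf{in}\ M)&=\partial(M[t/x]),\\
\partial(\mathsf{rec}\,X.M)&=\partial(M[\mathsf{rec}\,X.M/X]),\\
\partial(M\odot N)&=\{M'\odot N'\mid M'\in\partial^+(M),\ N'\in\partial^+(N)\}.
\end{aligned}
$$

Here $\partial^+(M)$ is $\partial(M)$ if this set is non-empty, and $\{\mathsf{END}\}$ otherwise. The definition is well founded because recursion is guarded.

A *run* of $M$ on $\pi$ is a sequence $M=M_0,\dots,M_n$ with $M_i\in\partial^+(M_{i-1})$ for the event $(a_i,t_i)$. Every term is a parallel composition of one or more non-parallel *components*. It is *accepting* if it evaluates to true when $\otimes$ is read as conjunction, $\oplus$ as disjunction, $\mathsf{YES}$ as true and all other components as false. *Rejecting* terms are defined by exchanging $\mathsf{YES}$ with $\mathsf{NO}$ and $\otimes$ with $\oplus$.

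**Definition 2.1 (Verdict predicates).** $M$ *may accept* $\pi$ if some run on $\pi$ ends in an accepting term, and *must accept* $\pi$ if every run does. The predicates *may reject* and *must reject* are analogous.

These are the reachability and the inevitable reachability of verdicts in [2].

**Remark 2.2.** We treat $\otimes$ and $\oplus$ symmetrically, and a blocked parallel component becomes $\mathsf{END}$ on its own. This is the reading used for parallel composition in [2, Section 4.3]. Monitors produced by the compiler never block. Also, [2] stops rewriting a composite term once it is a verdict. This does not affect Definition 2.1: accepting terms, rejecting terms and compositions of $\mathsf{END}$ form three disjoint classes, each closed under derivatives.

**Lemma 2.3.** *Read "accepts" throughout as "may accept", or throughout as "must accept". Then $M\otimes N$ accepts $\pi$ iff both $M$ and $N$ do, and $M\oplus N$ accepts $\pi$ iff at least one does. If $\pi=(a,t)\pi'$, then:*

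- *$a'.M$ accepts $\pi$ iff $a'=a$ and $M$ accepts $\pi'$;*
- *$g.M$ accepts $\pi$ iff $g$ is true and $M$ accepts $\pi$;*
- *$\mathsf{let}\ x\ \mathsf{in}\ M$ accepts $\pi$ iff $M[t/x]$ does;*
- *$\mathsf{rec}\,X.M$ accepts $\pi$ iff its unfolding does.*

*Proof.* The runs of $M\odot N$ are the pairs of a run of $M$ and a run of $N$, and every monitor has a run. This gives the first statement. The others are read off the definition of $\partial$. ∎

For a set $A$ of actions, we write $A.N$ for $\bigoplus_{a\in A}a.N$, or for $\mathsf{NO}$ if $A$ is empty. We write $\Diamond N$ for $\mathsf{rec}\,X.(N\oplus\mathrm{Act}.X)$ with $X$ fresh.

**Example 2.4.** With $a$ for *request* and $b$ for *grant*, the monitor of the introduction is

$$\Diamond\,\mathsf{let}\ x\ \mathsf{in}\ a.\Diamond\,\mathsf{let}\ y\ \mathsf{in}\ a.\Diamond\,\mathsf{let}\ z\ \mathsf{in}\ (z-x=1).b.\mathsf{let}\ z'\ \mathsf{in}\ (z'-y=1).b.\mathsf{YES}.$$

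After $n$ requests at distinct times in $(0,1)$, it has a component with $x=t_i$ and $y=t_j$ for all $i<j$. Each of them can still lead to acceptance.

### 2.3 Cost Model

An algorithm *runs* $M$ if, after each event and before reading the next, it reports the four verdict predicates for the prefix read so far. It takes *constant amortised time* if it spends time $O(n)$ on the first $n$ events, for every $n$.

We use a deterministic RAM with words of logarithmic length. Timestamps can be copied, and a difference $t-t'$ can be compared with an integer, at unit cost. Our algorithm performs no other operation on timestamps. For fixed-point timestamps that fit in a constant number of words, this is the usual word RAM.

We use Büchi's theorem [5]: from a sentence of monadic second-order logic (MSO) over finite words, one can compute a finite automaton that accepts exactly its models.

## 3 Nested Automata

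In this section we isolate the stack discipline of monitors (Section 3.1) and draw a first consequence from it (Section 3.2).

### 3.1 From Monitors to Nested Automata

Given an integer $C\ge1$, the *region* $\mathrm{reg}(d)$ of $d\in[0,\infty]$ records how $d$ compares with each of $0,\dots,C$. Let $\mathrm{Reg}$ be the finite set of regions. Let $\mathcal B^+(S)$ be the set of positive Boolean formulae over $S$, including true and false.

**Definition 3.1 (Nested automata).** A *nested automaton* is a tuple $\mathcal A=(Q,q_0,k,C,\delta)$, where $Q$ is finite, $q_0\in Q$, $k,C\ge1$ are integers, and

$$\delta:Q\times\mathrm{Act}\times\mathrm{Reg}^k\to\mathcal B^+(Q\times\{0,\dots,k\}).$$

Let $\pi$ have length $n$. A *configuration* is a triple $(q,v,i)$ with $q\in Q$, $0\le i\le n$, and *registers* $v_1\le\dots\le v_k\le i$ in $\{-\infty,0,\dots,n\}$. We put $t_{-\infty}=-\infty$, and we write

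$$v[m,j]=(v_1,\dots,v_m,j,\dots,j)$$

for the $k$-tuple that keeps the first $m$ registers and sets the others to $j$.

If $i<n$, the *formula* of $(q,v,i)$ is $\delta\big(q,a_{i+1},(\mathrm{reg}(t_{i+1}-t_{v_l}))_{l\le k}\big)$. Its *successor* along an atom $(q',m)$ is $(q',v[m,i+1],i+1)$. The configuration *wins on $\pi$* if $i<n$ and its formula is true when exactly the atoms with a winning successor are made true. The automaton *accepts* $\pi$ if $(q_0,(0,\dots,0),0)$ wins on $\pi$.

Thus $\mathcal A$ is an alternating timed automaton in which resetting a clock also resets all clocks of higher index. Acceptance is irrevocable, as it is for monitors.

**Proposition 3.2.** *For every monitor $M$ and each of its four verdict predicates, one can compute a nested automaton that accepts exactly the non-empty timed words satisfying the predicate.*

The registers hold the values of the variables in scope, outermost first. The proof is in Appendix A.

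### 3.2 Checkpoints

Fix a nested automaton $\mathcal A$ and let $R=Q\times\{0,\dots,k\}$. Register $l$ is *expired* in $(q,v,i)$ if $t_i-t_{v_l}>C$.

**Definition 3.3 (Checkpoints).** A configuration $(q,v,i)$ is a *checkpoint of type* $(q,m)\in R$ if its first $m$ registers are expired and all others hold $i$. We write $\langle r,i\rangle$ for the checkpoint of type $r$ at position $i$ whose expired registers hold $-\infty$.

The initial configuration is $\langle(q_0,0),0\rangle$.

**Lemma 3.4.** *A checkpoint of type $r$ at position $i$ wins iff $\langle r,i\rangle$ wins.*

*Proof.* Call two configurations similar if they have the same state and position, and each register is either equal in both or expired in both. Since timestamps do not decrease, similar configurations have the same formula and similar successors. By downward induction on the position, one wins iff the other does. ∎

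So only $O(n)$ checkpoints need to be evaluated. The next lemma shows that no computation can avoid them for long.

**Lemma 3.5.** *Let $\gamma_i,\dots,\gamma_j$ be configurations at positions $i,\dots,j$, each a successor of the previous one. If none of $\gamma_{i+1},\dots,\gamma_j$ is a checkpoint, then $t_j\le t_i+kC$.*

*Proof.* We show by induction along the sequence that the current timestamp is at most $t_i+kC$, and that the timestamp of register $l$ is at most $t_i+(l-1)C$. This holds for $\gamma_i$.

Let the next configuration be $(q,v[m,h],h)$. It is not a checkpoint, so some register $l\le m$ is not expired. Hence

$$t_h\le t_{v_l}+C\le t_i+lC\le t_i+mC.$$

This proves the first bound. It also proves the second, since the overwritten registers have index at least $m+1$. ∎

## 4 Folding a Timed Word

In this section we cover a timed word with overlapping windows (Section 4.1). We show that a finite automaton can check the passage from one checkpoint to the next ones (Section 4.2). We then store all the inputs of this automaton in linear space (Section 4.3). Put $H=(k+1)C+1$.

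### 4.1 Windows and Folds

**Definition 4.1 (Windows).** Position $0$ is an *anchor*. After an anchor $b$, the next anchor is the first position $j$ with $t_j\ge t_b+1$.

The *closing position* of an anchor $b$ is the first $j$ with $t_j\ge t_b+H$. The *window* of $b$ consists of the positions from $b$ to the closing position inclusive, or to the end of the word if there is no closing position.

Relative to $b$, a non-closing position $j$ of the window has a *layer* and an *offset*:

$$\mathrm{lay}(j)=\lfloor t_j-t_b\rfloor,\qquad \mathrm{off}(j)=t_j-t_b-\mathrm{lay}(j).$$

The closing position has layer $H$ and offset $1$.

**Definition 4.2 (Folds).** For $e$ in the window of $b$, $\mathrm{fold}(b,e)$ is the list of positions $b,\dots,e$ sorted by offset, with ties broken by position. The *letter* of $j$ in this window is $(\mathrm{lay}(j),a_j,\mathrm{tie}(j))$. The bit $\mathrm{tie}(j)$ is $1$ iff some $j'$ with $b\le j'<j$ has the same offset as $j$.

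Note that the letter of $j$ does not depend on $e$.

**Example 4.3.** Let $(t_0,\dots,t_4)=(0,\,0.3,\,0.7,\,1.3,\,1.9)$. The anchors are $0$ and $3$. In the window of $0$, positions $3$ and $4$ have layer $1$, and $\mathrm{tie}(3)=1$. We have $\mathrm{fold}(0,3)=(0,1,3,2)$ and $\mathrm{fold}(0,4)=(0,1,3,2,4)$.

**Lemma 4.4.** *Every position belongs to at most $H+1$ windows, and has layer $0$ in one of them.*

*Proof.* If $j$ is in the window of an anchor $b<j$, then $t_b\in(t_{j-1}-H,\,t_{j-1}]$. Anchors are at least one time unit apart, so there are at most $H$ such $b$. The only other possibility is $b=j$. Finally, $j$ has layer $0$ relative to the last anchor $b\le j$. ∎

### 4.2 Checking a Window

A *decoration* of $\mathrm{fold}(b,e)$ gives each position $j$ a set $S_j\subseteq R$, and marks exactly one position $i$ with a type $r$. Its *assumptions* are the checkpoints $\langle r',j\rangle$ with $r'\in S_j$. Its *goal* is $\langle r,i\rangle$.

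We read a decorated fold as a word over a finite alphabet. Position $j$ contributes its letter, the set $S_j$, and its mark if it has one.

**Proposition 4.5.** *One can compute from $\mathcal A$ a finite automaton $\mathcal F$ such that the following hold for every finite timed word $\pi$ and every anchor $b$ of $\pi$.*

1. *(Soundness) Let $e$ be in the window of $b$. If $\mathcal F$ accepts a decoration of $\mathrm{fold}(b,e)$ whose assumptions all win on $\pi$, then its goal wins on $\pi$.*
2. *(Completeness) Let $e$ be the last position of the window, let $i$ have layer $0$ in it, and suppose that $\langle r,i\rangle$ wins on $\pi$. Then $\mathcal F$ accepts the decoration of $\mathrm{fold}(b,e)$ whose goal is $\langle r,i\rangle$ and whose assumptions are all the winning $\langle r',j\rangle$ with $i<j\le e$.*

A winning strategy is a set of tuples of positions, which MSO cannot quantify over directly. Because resets are nested, we can quantify over it one register at a time. The proof is in Appendix B.

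### 4.3 Sharing the Folds

To give verdicts on time, we need $\mathrm{fold}(b,e)$ for every $e$. The total length of these lists can be quadratic. However, the positions of one layer arrive in order of offset, so successive folds share long prefixes and suffixes.

**Definition 4.6 (Ladders).** Consider a window and a layer $\ell$ that occurs in it. Let $j_1,\dots,j_s$ be the positions of layer less than $\ell$, in fold order. We call them *old*. The *ladder* of layer $\ell$ is a directed acyclic graph built as follows.

It starts with a *lower rail* $u_0\to\dots\to u_s$, whose edges are labelled $j_1,\dots,j_s$, and an *upper rail* consisting of one further node. That node is the *source*, and $u_s$ is the *sink*. When a position $e$ of layer $\ell$ arrives:

1. extend the upper rail by one edge for each old position of offset at most $\mathrm{off}(e)$ that is not yet on it, in fold order;
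2. extend it by an edge labelled $e$;
3. add an unlabelled edge, called a *rung*, from the end of the upper rail to $u_c$, where $c$ is the number of old positions now on the upper rail.

In Example 4.3, consider the ladder of layer $1$ in the window of $0$. Its lower rail reads $0,1,2$, and its upper rail reads $0,1,3,2,4$. One rung leaves after $3$ and enters $u_2$. The other leaves after $4$ and enters $u_3$.

**Lemma 4.7.** *After $n$ events:*

1. *the source-to-sink paths of the ladders of an anchor $b$ spell exactly the lists $\mathrm{fold}(b,e)$ with $e$ in its window;*
2. *all ladders together have at most $2(H+1)^2(n+1)$ edges;*
3. *the ladders and letters can be built online in total time $O(H^2(n+1))$, without ever removing an edge.*

*Proof.* (1) A source-to-sink path uses exactly one rung, say the one added for $e$. Its upper part lists, in fold order, those positions among $b,\dots,e$ whose offset is at most $\mathrm{off}(e)$. Its lower part lists the old positions of larger offset. Together they form $\mathrm{fold}(b,e)$.

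(2) In a ladder, an old position accounts for at most two edges, and a new one for an edge and a rung. A window has at most $H+1$ ladders. The bound follows from Lemma 4.4.

(3) We keep a list of the windows that are not yet closed. In each of them, the layer of a new event is found with at most $H$ tests. The offsets of two non-closing positions $j,j'$ are compared by testing $t_j-t_{j'}$ against $\mathrm{lay}(j)-\mathrm{lay}(j')$.

With a pointer to the first old position not yet copied, steps 1 to 3 take constant time per edge added. The bit $\mathrm{tie}(e)$ is obtained by comparing $e$ with its predecessor on the upper rail, if there is one. When a new layer begins, its lower rail is a copy of the latest fold, which we read off the previous ladder through its last rung. This again takes constant time per edge added. ∎

## 5 Running a Monitor

In this section we run $\mathcal F$ on all paths of all ladders at once (Section 5.1). We then apply the result to monitors and to logics (Section 5.2).

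### 5.1 Horn Clauses

We use a propositional variable $W(r,j)$ for each type $r$ and position $j$. For each ladder node $u$ and state $p$ of $\mathcal F$, we use two variables $\mathit{Fw}(u,p)$ and $\mathit{Bw}(u,p)$. Each ladder contributes the following clauses.

- The fact $\mathit{Fw}(\text{source},p)$ for each initial $p$, and the fact $\mathit{Bw}(\text{sink},p)$ for each final $p$.
- For a rung $u\to u'$ and each $p$, the clauses $\mathit{Fw}(u,p)\Rightarrow\mathit{Fw}(u',p)$ and $\mathit{Bw}(u',p)\Rightarrow\mathit{Bw}(u,p)$.
- For an edge $u\to u'$ labelled $j$, consider each transition $p\to p'$ of $\mathcal F$ that reads the letter of $j$ with some set $S$. Let $W(S,j)=\bigwedge_{r'\in S}W(r',j)$. If the transition reads no mark, add
$$\mathit{Fw}(u,p)\wedge W(S,j)\Rightarrow\mathit{Fw}(u',p'),\qquad \mathit{Bw}(u',p')\wedge W(S,j)\Rightarrow\mathit{Bw}(u,p).$$
If it reads the mark $r$, add
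$$\mathit{Fw}(u,p)\wedge W(S,j)\wedge\mathit{Bw}(u',p')\Rightarrow W(r,j).$$

The variables $W(r,j)$ are shared by all ladders. Let $\mathcal H(\pi)$ be the set of clauses obtained after reading $\pi$.

**Lemma 5.1.** *$W(r,i)$ is derivable from $\mathcal H(\pi)$ iff $\langle r,i\rangle$ wins on $\pi$.*

*Proof.* ($\Rightarrow$) We exhibit a model of $\mathcal H(\pi)$. Make $W(r,j)$ true iff $\langle r,j\rangle$ wins. Make $\mathit{Fw}(u,p)$ true iff $\mathcal F$ can go from an initial state to $p$ along some path from the source to $u$, decorated with winning assumptions and no mark. Define $\mathit{Bw}(u,p)$ in the same way, for going from $p$ to a final state along a path from $u$ to the sink.

All clauses hold by definition, except possibly those of the last kind. If the premises of such a clause are true, then $\mathcal F$ accepts a source-to-sink path decorated with winning assumptions and goal $\langle r,j\rangle$. This path is a fold by Lemma 4.7(1). So the goal wins, by Proposition 4.5(1).

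($\Leftarrow$) We use downward induction on $i$. Suppose that $\langle r,i\rangle$ wins, and choose a window in which $i$ has layer $0$. Proposition 4.5(2) gives an accepted decorated fold with goal $\langle r,i\rangle$. Its assumptions win and lie at positions greater than $i$, so their variables are derivable by the induction hypothesis.

By Lemma 4.7(1), this fold is a path of a ladder. Following an accepting run of $\mathcal F$, we derive the $\mathit{Fw}$ variables from the source up to the marked edge, and the $\mathit{Bw}$ variables from the sink back to it. The clause of the marked edge then gives $W(r,i)$. ∎

**Proposition 5.2.** *For every fixed nested automaton, acceptance of each prefix of a timed word can be decided online in constant amortised time.*

*Proof.* We build the ladders as in Lemma 4.7, treating position $0$ at initialisation, and add each clause as soon as its node or edge exists. Each edge contributes a bounded number of clauses of bounded size. Hence the clauses added during the first $n$ events have total size $O(n)$.

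We maintain the derivable variables by unit propagation, as in [7]. Each clause has a counter of its premises not yet processed, and each variable has a list of the clauses waiting for it. A new clause is entered in the lists of its unprocessed premises. When a counter is zero, the conclusion is put in a queue, unless it has been queued before. Processing a variable from the queue decrements the counters of the clauses on its list.

Variables are stored with their node or position, so they are accessed in constant time. Each occurrence of a variable in a clause is handled at most twice. The total time is therefore $O(n)$.

After each event, we empty the queue and report whether $W((q_0,0),0)$ has been derived. This is correct by Lemma 5.1. ∎

### 5.2 Monitors, $T^{lin}$ and TPTL

**Theorem 5.3.** *There are a computable function $f$ and an algorithm that, given a monitor $M$, runs $M$ on any timed word and spends time at most $f(|M|)\cdot n$ on the first $n\ge1$ events, in the model of Section 2.3.*

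*Proof.* Apply Proposition 5.2 to the four automata of Proposition 3.2. All the constructions are effective. ∎

In [2], a formula is violation (resp. satisfaction) monitorable if some monitor is sound and violation (resp. satisfaction) complete for it. Both conditions are stated in terms of the verdict predicates. Since the algorithm reproduces these predicates, we obtain the following.

**Corollary 5.4.** *Every $T^{lin}$ formula that is violation (resp. satisfaction) monitorable in the sense of [2] has a sound and violation-complete (resp. satisfaction-complete) online algorithm that takes constant amortised time.*

We now turn to TPTL, with the syntax

$$\phi::=\top\mid a\mid\neg\phi\mid\phi\wedge\phi\mid\phi\,\mathcal U\,\phi\mid x.\phi\mid x\sim c\qquad(c\in\mathbb N).$$

On a word of length $n$, the formula $\phi\,\mathcal U\,\psi$ holds at $i$ if $\psi$ holds at some $j$ with $i<j\le n$ and $\phi$ holds strictly between $i$ and $j$. The binder $x.\phi$ stores the current timestamp in $x$, and $x\sim c$ compares the time elapsed since then with $c$. A word satisfies a closed formula if it holds at position $1$.

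**Corollary 5.5.** *For every fixed closed TPTL formula, satisfaction by a timed word of length $n\ge1$ can be decided in time $O(n)$.*

*Proof.* Append an event $({\dashv},t_n)$, where ${\dashv}\notin\mathrm{Act}$ is a new action. Push negations to the atoms, using $\bot$, $\vee$ and the dual $\mathcal R$ of $\mathcal U$. Define a term $\widehat\phi$ by translating $\top,\bot,\wedge,\vee$ into $\mathsf{YES},\mathsf{NO},\otimes,\oplus$, and by

$$
\begin{aligned}
\widehat a&=a.\mathsf{YES},\qquad \widehat{\neg a}=(\mathrm{Act}\setminus\{a\}).\mathsf{YES},\qquad \widehat{x.\phi}=\mathsf{let}\ x\ \mathsf{in}\ \widehat\phi,\\
\widehat{x\sim c}&=\mathsf{let}\ y\ \mathsf{in}\ (y-x\sim c).\mathsf{YES},\\
\widehat{\phi\,\mathcal U\,\psi}&=\mathrm{Act}.\mathsf{rec}\,X.\big((\mathrm{Act}.\mathsf{YES}\otimes\widehat\psi)\oplus(\widehat\phi\otimes\mathrm{Act}.X)\big),\\
\widehat{\phi\,\mathcal R\,\psi}&=\mathrm{Act}.\mathsf{rec}\,X.\big({\dashv}.\mathsf{YES}\oplus(\widehat\psi\otimes(\widehat\phi\oplus\mathrm{Act}.X))\big),
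\end{aligned}
$$

with $y$ and $X$ fresh. A negated constraint is translated with the negated guard.

We claim that for $1\le i\le n$, and any values of the free variables, $\widehat\phi$ may accept the suffix starting at $i$ iff $\phi$ holds at $i$. This follows from Lemma 2.3 by induction on $\phi$. For the temporal operators, use an inner downward induction on the position. At positions up to $n$, the recursive subterms follow the expansion laws of $\mathcal U$ and $\mathcal R$. At the final event, the first does not accept and the second does.

We conclude by Theorem 5.3. ∎

## 6 Lower Bounds

The algorithm of Theorem 5.3 uses $O(n)$ memory cells and at most $O(n)$ time for the $n$-th event. Its constant comes from Büchi's theorem. In this section we show that little can be gained on any of these three counts.

The monitors below contain no $+$, so they have a single run on each word. Replacing $a.N$ by $a.N+\sum_{a'\ne a}a'.\mathsf{NO}$, and $g.N$ by $g.N+(\neg g).\mathsf{NO}$, does not change acceptance. It turns them into outputs of the compiler of [2] on formulae without greatest fixpoints. The bounds therefore apply to synthesised monitors too.

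All timestamps below are fractions of $O(\log n)$ bits. The bounds hold even if the algorithm can inspect these bits.

### 6.1 Memory and Latency

Let $\mathrm{Act}=\{\#,0,1,0',1'\}$, and define

$$
\begin{aligned}
\mathit{Col}&=\mathsf{rec}\,Y.\big(0'.\mathsf{YES}\oplus\mathsf{let}\ x\ \mathsf{in}\ \mathrm{Act}.\Diamond\,\mathsf{let}\ y\ \mathsf{in}\ (y-x=1).Y\big),\\
\mathit{Row}&=\mathsf{rec}\,X.\big(\#.\mathsf{YES}\oplus 0.X\oplus(1.X\otimes\mathit{Col})\big),\\
M_\perp&=\Diamond\,\#.\mathit{Row}.
\end{aligned}
$$

We encode *rows* $\alpha^1,\dots,\alpha^K\in\{0,1\}^d$ and a *query* $\beta\in\{0,1\}^d$, with $d\ge1$, as a timed word of length $(K+1)(d+1)$. Row $i$ is the event $(\#,i)$ followed by the events $(\alpha^i_c,\ i+\frac c{d+1})$ for $c=1,\dots,d$. The query is written in the same way as row $K+1$, but with primed bits.

**Lemma 6.1.** *$M_\perp$ accepts this word iff some row is orthogonal to $\beta$, that is, has no $1$ in common with it.*

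*Proof.* We apply Lemma 2.3. Started on a bit in column $c$, the monitor $\mathit{Col}$ follows events at distance exactly one, and so moves down that column. It accepts iff $\beta_c=0$.

Started on the first bit of a row, $\mathit{Row}$ launches $\mathit{Col}$ on each $1$ until the next $\#$. It therefore accepts iff the row is orthogonal to $\beta$. Started on a primed bit, it does not accept. Finally, $M_\perp$ accepts iff $\mathit{Row}$ accepts after some $\#$. ∎

**Theorem 6.2.** *Every deterministic algorithm that runs $M_\perp$ needs $\Omega(n)$ bits of memory on some word of length $n$, for infinitely many $n$. This holds even on words with $O(\log n)$ events per time unit.*

*Proof.* Let $h\ge2$ be even, $K=2^{h/2}$ and $d=2h$. For a set $T\subseteq\{0,1\}^h$ of size $K$, use the rows $z\bar z$ with $z\in T$, where $\bar z$ is the bitwise complement of $z$. The row $z\bar z$ is orthogonal to the query $\bar ww$ iff $z=w$.

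By Lemma 6.1, different sets $T$ must therefore leave the algorithm in different states after the rows. There are $\binom{K^2}{K}\ge K^K$ such sets, so some state takes $\Omega(Kh)$ bits. The words have length $n=(K+1)(2h+1)=\Theta(Kh)$, and $2h+1=O(\log n)$ events per time unit. ∎

The *Orthogonal Vectors* problem asks, given two lists of $K$ vectors in $\{0,1\}^d$, whether some vector of the first is orthogonal to some vector of the second. Williams [18] showed that an algorithm with running time $K^{2-\varepsilon}d^{O(1)}$, for any $\varepsilon>0$, would refute the Strong Exponential Time Hypothesis (SETH).

**Theorem 6.3.** *Let $0<\varepsilon<1$. If $M_\perp$ can be run with worst-case time $O(n^{1-\varepsilon})$ for the $n$-th event, then Orthogonal Vectors can be solved in time $O((Kd)^{2-\varepsilon})$, and SETH is false.*

*Proof.* Feed the first list to the algorithm as rows. For each vector of the second list, feed it as the query while logging all changes to the machine state. Read the verdict, and then undo the changes. By Lemma 6.1 this solves the instance. It processes $2K(d+1)$ events, each in time $O((Kd)^{1-\varepsilon})$. ∎

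### 6.2 Dependence on the Monitor

A function is *elementary* if it is bounded by a tower of exponentials of fixed height. We use the following theorem of Frick and Grohe [10] on first-order sentences with order and letter predicates. Unless $\mathrm{FPT}=\mathrm{AW}[*]$, no algorithm decides whether a finite word $w$ satisfies such a sentence $\theta$ in time $f(|\theta|)\cdot|w|^{O(1)}$ with $f$ elementary.

**Theorem 6.4.** *Unless $\mathrm{FPT}=\mathrm{AW}[*]$, no algorithm decides whether a given monitor $M$ may accept a given timed word of length $n$ in time $f(|M|)\cdot n^{O(1)}$ with $f$ elementary, even offline.*

*Proof.* Let $w\in\Sigma^L$ with $L\ge1$. By merging the letters that $\theta$ does not mention, we may assume $|\Sigma|\le|\theta|+1$. Put $\theta$ in prenex form $\mathsf Q_1z_1\cdots\mathsf Q_hz_h\,\theta_0$ with $h\ge1$.

The timed word consists of $h$ copies of $w$. Copy $i$ has the events $(w_c,\ i+\frac c{L+1})$ for $c=1,\dots,L$, followed by $(\#,i+1)$. One more event $(\#,h+1)$ ends the word.

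The variable $z_i$ is represented by the timestamp $x_i$ of a letter in copy $i$. For $i\le j$, the position $z_j$ compares with $z_i$ exactly as $x_j-x_i$ compares with $j-i$. So, given the sequence $\sigma\in\Sigma^h$ of letters at $z_1,\dots,z_h$, the formula $\theta_0$ becomes a guard $g_\sigma$. Put $N_\sigma=g_\sigma.\mathsf{YES}$.

For $\sigma\in\Sigma^{i-1}$ with $1\le i\le h$, and for $a\in\Sigma$, define by downward induction on $i$

$$P_{\sigma,a}=\mathsf{let}\ x_i\ \mathsf{in}\ a.\mathsf{rec}\,Y.(\#.N_{\sigma a}\oplus\Sigma.Y),$$

$$N_\sigma=\begin{cases}\mathsf{rec}\,X.\bigoplus_{a\in\Sigma}(P_{\sigma,a}\oplus a.X)&\text{if }\mathsf Q_i=\exists,\\[2pt] \mathsf{rec}\,X.\big(\#.\mathsf{YES}\oplus\bigoplus_{a\in\Sigma}(P_{\sigma,a}\otimes a.X)\big)&\text{if }\mathsf Q_i=\forall.\end{cases}$$

The term $P_{\sigma,a}$ selects the current position, provided its letter is $a$, and moves to the start of the next copy. By Lemma 2.3, $N_\sigma$ started on copy $i$ takes the disjunction, respectively the conjunction, of these selections over the copy. Hence, for $\sigma$ empty, $N_\sigma$ accepts the timed word iff $w\models\theta$.

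This monitor can be built in time elementary in $|\theta|$, and the word has length $h(L+1)+1$. The theorem of Frick and Grohe applies. ∎

## 7 Related Work

The monitors studied here, and their soundness and completeness theory, are due to Amara et al. [1, 2]. Those papers present the efficiency of monitoring as a complementary subject and give no running-time bound.

The closest algorithmic result is due to Grez et al. [14]. They decide acceptance online, in constant amortised time, for nondeterministic timed automata with one clock, and they ask about automata with more clocks. Proposition 5.2 allows alternation and any number of clocks, provided resets are nested. It does not subsume their result: they allow real constants and revocable acceptance, and their bound is independent of the size of the constants. We make no claim about automata with arbitrary resets.

For TPTL, Dokhanchi et al. [6] give a quadratic offline algorithm for formulae in which every subformula has at most one free variable. Ghorbel and Prabhu [12] obtain linear time for one variable, on traces with a bounded number of samples per time unit. Elgyütt et al. [8] work over dense-time signals, and give a linear algorithm for one variable and a zone-based algorithm in general. Corollary 5.5 removes the restrictions on variables and on the event rate in the pointwise semantics. Unlike those algorithms, ours is not designed for practical use. When the formula is part of the input, TPTL path checking is PSPACE-complete; see Feng et al. [9].

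Ho et al. [15] monitor an extension of MTL by separating its bounded parts from an untimed backbone. Under bounded variability, their memory does not depend on the length of the trace. Our windows also isolate bounded parts. In our setting, however, these parts call one another recursively, as $\mathit{Col}$ does, and the event rate is unbounded.

Several ingredients come from earlier work. Superimposing unit intervals, so that metric constraints become order constraints, is the stacking construction of Ouaknine et al. [16]. Ganian et al. [11] exploit related structure for first-order model checking on interval graphs. Evaluating monadic recursion through a linear-size set of Horn clauses follows Gottlob and Koch [13], and rests on the algorithm of Dowling and Gallier [7]. Nested resets are analogous to the hierarchical counters of Bojańczyk and Colcombet [4]. The two rails of a ladder resemble the two-stack method for sliding-window aggregation described in [17]. What we add is the reduction of scoped timestamps to checkpoints and folds, and the online sharing of folds that keeps every verdict on time.

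## 8 Conclusion

We showed that every fixed monitor in $\mathrm{Mon}$ can be run in constant amortised time per event, when tests on timestamps have unit cost. The number of timestamp variables affects only the constant, and the event rate does not affect the bound at all. The reason is the scoping of timestamps, which we used twice: in Lemma 3.5 and in Proposition 4.5.

Two questions remain. The first is to find useful classes of monitors with several timestamp variables for which the constant is small. The second is whether the bound survives guards with incommensurable real constants, where there is no common unit along which to fold.

## A Proof of Proposition 3.2

Exchanging $\mathsf{YES}$ with $\mathsf{NO}$ and $\otimes$ with $\oplus$ turns rejection into acceptance. It therefore suffices to treat "may accept" and "must accept". Assume that the bound variables of $M$ are distinct, and let $C\ge1$ bound its constants.

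**Closures.** For an occurrence $N$ of a subterm of $M$, let $x_1,\dots,x_{h(N)}$ be the timestamp variables bound strictly above $N$, outermost first. For a recursion variable $X$, let $B_X$ be the subterm $\mathsf{rec}\,X.\cdots$ that binds it.

Given timestamps $s=(s_1,\dots,s_{h(N)})$, we define a closed term $N\langle s\rangle$ by induction on the depth of $N$. It is obtained from $N$ by replacing each $x_l$ by $s_l$, and each free $X$ by $B_X\langle s_1,\dots,s_{h(B_X)}\rangle$. This makes sense because $B_X$ lies above $N$, so its list of variables is a prefix of that of $N$.

Follow the computation of $\partial^+(N\langle s\rangle)$ for an event $(a,t)$:

- a $\mathsf{let}$ passes to its body and appends $t$ to the list of timestamps;
- a variable $X$ passes to $B_X$ and truncates the list;
- all other rules pass to immediate subterms with the same list, or stop.

Consequently, every derivative is a parallel composition of $\mathsf{YES}$, $\mathsf{NO}$, $\mathsf{END}$ and terms

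$$N'\langle s_1,\dots,s_m,t,\dots,t\rangle\qquad(0\le m\le h(N))\tag{1}$$

that are neither parallel compositions nor one of these three constants.

Put $s_0=0$, and suppose $s_0\le s_1\le\dots\le s_{h(N)}\le t$. Let $\tau$ be the table of the regions of $s_{l'}-s_l$ for $0\le l\le l'\le h(N)$. Every guard met in the computation is decided by $\tau$ and the regions of the differences $t-s_l$. Together with $N$ and $a$, these data therefore determine the shapes of all derivatives. They also determine $N'$, $m$ and the new table $\tau'$ for each component (1).

**The automaton.** Let $k=1+\max_N h(N)$. The states are the pairs $(N,\tau)$, and the initial state is $M$ with the trivial table. Register $1$ holds position $0$. For $1\le l\le h(N)$, register $l+1$ holds a position with timestamp $s_l$. The remaining registers are ignored.

Translate a derivative into a positive Boolean formula as follows. Replace $\otimes$ by $\wedge$ and $\oplus$ by $\vee$. Replace $\mathsf{YES}$ by true, and $\mathsf{NO}$ and $\mathsf{END}$ by false. Replace each component (1) by the atom $((N',\tau'),m+1)$.

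For "may accept", $\delta$ returns the disjunction of these formulae over $\partial^+(N\langle s\rangle)$. For "must accept", it returns their conjunction. By the previous paragraph, $\delta$ is well defined and computable. Its values on unrealisable tables and regions are irrelevant.

**Correctness.** We claim that, for $i<n$, a configuration at position $i$ that represents $N\langle s\rangle$ wins iff $N\langle s\rangle$ accepts the events $i+1,\dots,n$. We use downward induction on $i$.

By Definition 2.1, $N\langle s\rangle$ may (resp. must) accept these events iff some (resp. every) term of $\partial^+(N\langle s\rangle)$ may (resp. must) accept the events $i+2,\dots,n$. By Lemma 2.3, this condition distributes over parallel composition exactly as in the translation. The constant $\mathsf{YES}$ accepts every word, while $\mathsf{NO}$ and $\mathsf{END}$ accept none.

For a component (1), if $i+1<n$ we apply the induction hypothesis. If $i+1=n$, the component does not accept the empty word, and the corresponding successor does not win. This proves the claim, and the case $N=M$, $i=0$ is the proposition. ∎

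## B Proof of Proposition 4.5

By Büchi's theorem, it suffices to give an MSO sentence over decorated folds with the two required properties. We identify the letters of $\mathrm{fold}(b,e)$ with the positions $b,\dots,e$. Below, $<$ and $j+1$ refer to the order of positions in the timed word.

**Definable relations.** We have $j<j'$ iff either $\mathrm{lay}(j)<\mathrm{lay}(j')$, or the layers are equal and $j$ precedes $j'$ in the fold. So this order, its successor relation and its last element $e$ are definable.

If $j$ precedes $j'$ in the fold, their offsets are equal iff all letters after $j$, up to and including $j'$, have tie bit $1$. So comparisons of offsets are definable.

Now let $j'<j$, $\mathrm{lay}(j')\le kC$ and $c\in\{0,\dots,C\}$. If $j$ is not closing, then

$$t_j-t_{j'}-c=\big(\mathrm{lay}(j)-\mathrm{lay}(j')-c\big)+\big(\mathrm{off}(j)-\mathrm{off}(j')\big).$$

The first summand is an integer and the second lies in $(-1,1)$. The sign of the sum is that of the first summand if it is non-zero, and that of the second otherwise. If $j$ is closing, then $t_j-t_{j'}>H-(kC+1)=C$. Hence $\mathrm{reg}(t_j-t_{j'})$ is definable for all such pairs. We also allow the symbol $-\infty$ in place of $j'$, in which case the difference exceeds $C$.

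**The sentence.** The variables $Z_0,\dots,Z_k$ range over subsets of $Q\times\{b,\dots,e\}$. Each is represented by $|Q|$ set variables. The intended meaning of $(q,j)\in Z_m$ is that $(q,v[m,j],j)$ wins. We define formulae $J_m(v_1,\dots,v_m;Z_0,\dots,Z_m)$ for $m=k,\dots,0$.

The formula $J_k$ says that every $(q,j)\in Z_k$ satisfies two conditions:

- $v_k\le j<e$ and $\mathrm{lay}(j)\le kC$;
- the formula of $(q,v,j)$ is true when each atom $(q',m)$ is read as

$$(q',j+1)\in Z_m\quad\vee\quad\Big((q',m)\in S_{j+1}\ \wedge\ \bigwedge_{l\le m}t_{j+1}-t_{v_l}>C\Big).\tag{2}$$

For $m<k$, the formula $J_m$ says that every $(q,j)\in Z_m$ satisfies $v_m\le j$ (omitted if $m=0$) and

$$\exists Z_{m+1}\ \big((q,j)\in Z_{m+1}\ \wedge\ J_{m+1}(v_1,\dots,v_m,j;Z_0,\dots,Z_{m+1})\big).$$

The sentence says that, for the marked position $i$ and its mark $(q,m)$,

$$\exists Z_0\cdots\exists Z_m\ \Big((q,i)\in Z_m\ \wedge\ \bigwedge_{l=0}^{m}J_l(-\infty,\dots,-\infty;Z_0,\dots,Z_l)\Big).\tag{3}$$

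The formulae $J_m$ are only used on non-decreasing tuples. Thus every timing test in $J_k$ concerns $t_{j+1}-t_{v_l}$, where $v_l$ is either $-\infty$ or a position at most $j$, of layer at most $kC$. These tests are definable, so the sentence is in MSO.

**Soundness.** Suppose that all assumptions win on $\pi$. Call $(v_1,\dots,v_m;Z_0,\dots,Z_m)$ a *chain* if $v$ is non-decreasing and $J_l(v_1,\dots,v_l;Z_0,\dots,Z_l)$ holds for all $l\le m$. Every truncation of a chain is a chain. We prove the following for all chains at once, by downward induction on $j$:

> if $(q,j)\in Z_m$, then $(q,v[m,j],j)$ wins on $\pi$.

Let $(q,j)\in Z_m$. Using $J_m,\dots,J_{k-1}$ in turn, extend the chain to length $k$, with $v_{m+1}=\dots=v_k=j$ and $(q,j)\in Z_k$. By $J_k$, we have $j<e\le n$, and the formula of $(q,v,j)$ is true under the reading (2).

Consider an atom $(q',m')$ that (2) makes true. If $(q',j+1)\in Z_{m'}$, its successor wins by the induction hypothesis, applied to the extended chain truncated to length $m'$. Otherwise its successor is a checkpoint of type $(q',m')\in S_{j+1}$, which wins by Lemma 3.4. The formula is positive, so $(q,v,j)$ wins. This completes the induction.

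Applying the statement to the chain given by (3) shows that the goal wins.

**Completeness.** Take $e$, $\langle r,i\rangle$ and the decoration as in Proposition 4.5(2). Let $\Gamma$ be the set of winning configurations that can be reached from $\langle r,i\rangle$ by zero or more successor steps, none of which leads to a checkpoint. In particular $\langle r,i\rangle\in\Gamma$.

Consider a member of $\Gamma$ at position $j$. Its registers hold $-\infty$ or positions between $i$ and $j$. By Lemma 3.5,

$$t_j\le t_i+kC<t_b+kC+1.$$

So $j$ is a non-closing position of the window, with $\mathrm{lay}(j)\le kC$. Since the configuration wins, we also have $j<n$. Hence $j<e$.

For each non-decreasing tuple $(v_1,\dots,v_m)$ over $\{-\infty,b,\dots,e\}$, put

$$Z(v_1,\dots,v_m)=\{(q,j)\mid(q,v[m,j],j)\in\Gamma\}.$$

We show, by downward induction on $m$, that every such tuple satisfies

$$J_m\big(v_1,\dots,v_m;\ Z(),Z(v_1),\dots,Z(v_1,\dots,v_m)\big).$$

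For $m=k$, let $(q,v,j)\in\Gamma$. We have just checked the first condition of $J_k$. For the second, the configuration wins, so it suffices to show that (2) holds for every atom $(q',m')$ with a winning successor.

- If that successor is not a checkpoint, it belongs to $\Gamma$, and the first disjunct of (2) holds.
- If it is a checkpoint, its first $m'$ registers are expired, because they do not hold $j+1$. Its type is therefore $(q',m')$. By Lemma 3.4, and since $i<j+1\le e$, this type belongs to $S_{j+1}$. The second disjunct holds.

For $m<k$, let $(q,j)\in Z(v_1,\dots,v_m)$. Then $v[m,j]$ is non-decreasing, and $(q,j)\in Z(v_1,\dots,v_m,j)$. By the induction hypothesis, this last set is a witness for $Z_{m+1}$.

Finally, let $r=(q,m)$ and take the tuple $(-\infty,\dots,-\infty)$ of length $m$. Since $\langle r,i\rangle\in\Gamma$, the sets attached to the prefixes of this tuple witness (3). ∎
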